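\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\Dp}{D_{\mathrm{pair}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Gaussian Width and Common-Noise CBO]
{Gaussian Width and the Swarm-Size Dependence of Common-Noise Consensus-Based Optimization in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


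\begin{abstract}
Herty, Huang and Kouhkouh proved that the variance of a time-discrete Consensus-Based Optimization swarm with common noise decays at the mean-square rate of a single pair of particles, with a prefactor equal to the number $N$ of particles. We study how far this prefactor can be lowered. We show that the squared Gaussian width of the whole swarm obeys the same one-step estimate as the squared distance between two particles, for every objective, inverse temperature, time step and dimension. The prefactor becomes $\pi(1+2\log N)$ for independent Gaussian initial data, and $O(N^{2/p})$ under a $p$-th moment bound with $p\ge2$. Examples show that both orders, and the rate, are optimal among estimates that are uniform in the objective and the inverse temperature. For bounded initial data the prefactor is at most of order $\min\{\log N,M,L\}$, where $M$ is the Galerkin dimension and $L$ depends only on the drift and the noise per step. This order is optimal for the diameter when the noise amplitudes range over all $1$-Lipschitz functions; its optimality for the Hilbert norm amplitude alone is left open. As a consequence, for fixed stable parameters, a Gaussian swarm needs at least of order $\exp(cR^2)$ particles to reach a minimizer $R$ standard deviations away with probability one half.
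\end{abstract}

\subjclass[2020]{65C35, 60G15, 90C56, 52A40}

\keywords{Consensus-Based Optimization, common noise, Gaussian width, variance decay, lower bounds, Hilbert spaces}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} minimizes an objective $\En$ with a swarm of $N$ particles. Each particle drifts toward a Gibbs-weighted average of the swarm and is perturbed by a noise proportional to its distance from that average. Global convergence results such as \cite{FKR} take both $N$ and the inverse temperature $\alpha$ large. It therefore matters how the estimates for consensus formation depend on these two parameters. For large $\alpha$ a single outlier can carry almost all the Gibbs weight. An estimate that is uniform in $\alpha$ must then control the extreme particles as well as the typical ones.

\paragraph{\textbf{Consensus estimates for finite swarms.}}
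Ha, Jin and Kim \cite{HJK1,HJK2} analyzed schemes in which all particles share a componentwise noise. There, all pairwise differences solve one linear recursion, so the extreme pair is no harder to control than any other. Heterogeneous noises and other variants are treated in \cite{KHJK,BHW,GHN}. For independent noise, the estimates of \cite{CCTT,GHKV} do not deteriorate with $N$, but their hypotheses depend on $\alpha$ and on the objective.

\paragraph{\textbf{Common noise in Hilbert spaces.}}
Following the continuous-time theory of \cite{HK}, Herty, Huang and Kouhkouh \cite{HHK} consider the scheme
\begin{equation}\label{eq:standard}
X^i_{n+1}=X^i_n-\gamma\,(X^i_n-\m_n)+\|X^i_n-\m_n\|\,\xi_n
\end{equation}
on an $M$-dimensional subspace of a Hilbert space. Here $\m_n$ is the Gibbs average, and $\xi_n$ is a centered Gaussian vector, common to all particles, with $\E\|\xi_n\|^2=\zeta^2$. They show that the mean-square distance of each pair is multiplied at each step by at most $\rho:=(1-\gamma)^2+\zeta^2$. Summing over pairs, they obtain \cite[Corollary 3.3]{HHK}
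\begin{equation}\label{eq:HHK}
V_n:=\frac1N\sum_{i=1}^N\E\|X^i_n-\m_n\|^2\le N\rho^n\Dp,
\qquad \Dp:=\max_{i,j}\E\|X^i_0-X^j_0\|^2 .
\end{equation}
This bound does not depend on $\alpha$ or $M$, but it grows linearly with $N$. Since the noise in \eqref{eq:standard} acts nonlinearly, different pairs are stretched by different random factors, and the most distant pair changes over time. The usual way to pass from pairs to sets in a stochastic flow is chaining \cite{Sch}. It uses moments of order larger than the dimension and gives exponents that depend on the dimension, whereas the Hilbert-space setting calls for dimension-free ones.

\paragraph{\textbf{The present work.}}
We ask for the smallest prefactor that can stand in \eqref{eq:HHK} if the rate $\rho$ and the uniformity in $\alpha$ and $\En$ are kept. The answer is governed by the Gaussian width
\[
W(x):=\sqrt{2\pi}\;\E\max_{1\le i\le N}\langle g,x^i\rangle
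\]
of a configuration $x=(x^1,\dots,x^N)$, where $g$ is a standard Gaussian vector. The width dominates the diameter. The proof of \eqref{eq:HHK} uses the norm in front of $\xi_n$ only through the fact that it is $1$-Lipschitz, and so do our upper bounds. We therefore allow general $1$-Lipschitz noise amplitudes, and call \eqref{eq:standard} the \emph{standard scheme}.

\paragraph{\textbf{Contraction analysis.}}
The main tool is a deterministic inequality. If $|f^i-f^j|\le\|x^i-x^j\|$ for all $i,j$, then there is a vector $b$ with $\|b\|\le1$ such that
\begin{equation}\label{eq:intro}
W\big((x^i+f^i\xi)_i\big)^2\le W(x)^2\,\big(1+2\langle b,\xi\rangle+\|\xi\|^2\big)\qquad\text{for all }\xi .
\end{equation}
For two points this follows by expanding a square. We show that it holds for any number of points with no loss in the constants. Averaging over the noise gives
\[
\E\big[W(X_{n+1})^2\,\big|\,\mathcal F_n\big]\le\rho\,W(X_n)^2 .
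\]

Deformations $x^i+f^i\xi$ are the shadow systems of convex geometry \cite{She}. The width is convex along them, and \eqref{eq:intro} is a bound in the opposite direction. We borrow two ideas. One is to bound the Laplacian of a Gaussian-smoothed support function by the width, as Abernethy, Lee, Sinha and Tewari \cite{ALST} do in online learning. The other is to combine a soft maximum with Gaussian integration by parts, as in \cite{Cha}. The new difficulty is that $f$ does not remain $1$-Lipschitz along the deformation. We replace the deformation by a hyperbolic rotation of the graph of $f$, which preserves the Lipschitz condition, and then compare the two by the Sudakov--Fernique inequality. To our knowledge \eqref{eq:intro} is new, and \eqref{eq:HHK} has not been improved before.

\subsection{Main Contributions}
Write $D_n:=\max_{i,j}\|X^i_n-X^j_n\|$, so that $V_n\le\E D_n^2$.
\begin{enumerate}
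\item \textbf{The optimal prefactor for Gaussian and heavy-tailed swarms.} For i.i.d.\ Gaussian initial data,
\[
V_n\le\E D_n^2\le\pi(1+2\log N)\,\rho^n\Dp .
\]
For $N=20{,}000$, a swarm size used in \cite{HHK}, this prefactor is below $66$. Conversely, for the standard scheme and every $n$, a suitable quadratic objective and a large $\alpha$ give $V_n\ge(1-o(1))(\log N)\rho^n\Dp$ as $N\to\infty$. Under a $p$-th moment bound the optimal order is $N^{2/p}$. In particular, the factor $N$ is needed if only second moments are known.

\item \textbf{Two-sided bounds for a given swarm.} Let $L:=\lfloor\rho/\zeta^2\rfloor$, and let $W_L(K)$ be the largest width of a subset of at most $2^L$ points of a deterministic initial swarm $K$. Then $\E D_n^2\le C\rho^nW_L(K)^2$. For every $K$ orthogonal to the first mode and every $n\ge64L$, this is attained up to an absolute constant by a suitable scheme with time-dependent Lipschitz amplitudes. Over all Lipschitz amplitudes and all swarms of unit diameter, the optimal prefactor has order $\min\{\log N,M,L\}$.

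\item \textbf{A lower bound on the number of particles.} Fix parameters with $\rho<1$, and start from i.i.d.\ Gaussian data. Ending near a point $R$ standard deviations from the initial mean, with probability one half, requires $N\ge e^{cR^2-1/2}$. This holds for the standard scheme, for every objective and every $\alpha$. It limits any strengthening of the essential-infimum guarantee in \cite[Theorem 4.3]{HHK} to a guarantee in probability.

\item \textbf{Growth produced by the dynamics.} If the Hilbert norm in \eqref{eq:standard} is replaced by a suitable norm arbitrarily close to it, a bounded swarm can reach a variance of order $\log N$, although every pair contracts in mean square. With independent noises, the prefactor for the diameter is at least $N-1$ even for bounded data.
\end{enumerate}
One case remains undecided. For bounded data our lower bounds use modified amplitudes, and we do not know whether the standard scheme then admits an absolute constant as prefactor.

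\subsection{Organization of the paper}
\textbf{Section \ref{sec:system}} defines the scheme and the width. \textbf{Section \ref{sec:upper}} proves \eqref{eq:intro} and the upper bounds. \textbf{Section \ref{sec:lower}} proves the lower bound for a given swarm and the lower bound on the number of particles. \textbf{Section \ref{sec:examples}} constructs the examples. Two appendices state the Gaussian results that we cite and justify the use of degenerate parameters.

\section{The Time-Discrete Particle System}\label{sec:system}

Let $V=\operatorname{span}\{\phi_1,\dots,\phi_M\}$, where the $\phi_k$ are orthonormal vectors of a Hilbert space $H$. Let $N\ge2$, and let $\En:V\to\R$ be measurable. The drift $\lambda$, the noise level $\sigma$, the time step $h$, the inverse temperature $\alpha$ and the covariance eigenvalues $\beta_1,\dots,\beta_M$ are positive. Put
\[
C_{Q,M}:=\sum_{k=1}^M\beta_k,\qquad \gamma:=\lambda h,\qquad a:=1-\gamma,\qquad \zeta^2:=\sigma^2h\,C_{Q,M},\qquad \rho:=a^2+\zeta^2 .
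\]
In the notation of \cite{HHK}, $\rho=1-hm$ with $m:=2\lambda-\lambda^2h-\sigma^2C_{Q,M}$. We assume $\rho<1$ only where we say so. From now on, $c$ and $C$ denote positive absolute constants.

\begin{definition}[Common-Noise CBO Scheme]\label{def:scheme}
An \emph{amplitude} is a $1$-Lipschitz function $A:V\to[0,\infty)$ with $A(0)=0$. Given amplitudes $A_0,A_1,\dots$, the particles evolve by
\begin{equation}\label{eq:scheme}
X^i_{n+1}=aX^i_n+\gamma\,\m_n+A_n(X^i_n-\m_n)\,\xi_n,\qquad i=1,\dots,N,
\end{equation}
where
\begin{itemize}
\item $\m_n:=\sum_je^{-\alpha\En(X^j_n)}X^j_n\big/\sum_je^{-\alpha\En(X^j_n)}$ is the consensus point;
\item $\xi_n:=\sigma\sqrt h\sum_k\sqrt{\beta_k}\,g_{n,k}\phi_k$, with independent standard normal variables $g_{n,k}$;
\item the initial positions lie in $V$, are square integrable, and are independent of the noise;
\item $\mathcal F_n$ is generated by the initial positions and $\xi_0,\dots,\xi_{n-1}$.
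\end{itemize}
The \emph{standard scheme} is the case $A_n=\|\cdot\|$ for all $n$.
\end{definition}

Since $\m_n$ lies in the convex hull of the swarm, $\|X^i_n-\m_n\|\le D_n$. Hence $V_n\le\E D_n^2$.

\begin{remark}[The Gaussian Width]\label{rmk:width}
In the definition of $W$, the vector $g$ is standard Gaussian in $V$, and the expectation is over $g$ only. We also write $W(K)$ for a finite set $K$. The following properties are elementary.
\begin{enumerate}
\item \textbf{Seminorm.} $W$ is a seminorm on $V^N$. It is unchanged when all points are translated by the same vector, and it does not increase when points are removed.
\item \textbf{Comparison with the diameter.} Since $\E\max\{0,\langle g,z\rangle\}=\|z\|/\sqrt{2\pi}$, we have $W(x)\ge\diam(x)$, with equality for collinear points. Conversely,
\begin{equation}\label{eq:crude}
W(x)^2\le2\pi\min\{2\log N,M\}\diam(x)^2 .
\end{equation}
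Indeed, translate $x^1$ to the origin, and use either {\rm(G4)} of Appendix \ref{app:gauss} or $\E\|g\|\le\sqrt M$.
\end{enumerate}
\end{remark}

\section{Contraction of the Gaussian Width}\label{sec:upper}

For $x\in V^N$, $f\in\R^N$ and $\xi\in V$, we write $ax+f\xi$ for the configuration $(ax^i+f^i\xi)_i$.

\begin{lemma}[One-Step Inequality]\label{lem:step}
Suppose that $|f^i-f^j|\le\|x^i-x^j\|$ for all $i,j$. Then there is $b\in V$ with $\|b\|\le1$ such that, for all $a\in\R$ and $\xi\in V$,
\begin{equation}\label{eq:step}
W(ax+f\xi)^2\le W(x)^2\,\big(a^2+2a\langle b,\xi\rangle+\|\xi\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
If $W(x)=0$, then all $x^i$ coincide, so do all $f^i$, and both sides vanish. Assume $W(x)>0$. Almost surely, $\langle g,x^i\rangle$ is maximized at a single position. Coinciding points carry the same value of $f$, so the value $f^*(g)$ of $f$ at this position is well defined. Set
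\[
b:=\frac{\sqrt{2\pi}}{W(x)}\,\E\big[f^*(g)\,g\big].
\]

\textbf{Step 1.} \textit{(Hyperbolic rotations.)}\\
Fix a unit vector $e\in V$ and write $x^i=y^i+p^ie$ with $y^i\perp e$. For $s\in\R$ define
\[
p^i_s:=p^i\cosh s+f^i\sinh s,\qquad f^i_s:=p^i\sinh s+f^i\cosh s,\qquad x^i_s:=y^i+p^i_se .
\]
Then $\partial_sp_s=f_s$ and $\partial_sf_s=p_s$. A double superscript will denote a difference, as in $y^{ij}:=y^i-y^j$. The quantity
\begin{equation}\label{eq:interval}
I^{ij}:=\|y^{ij}\|^2+(p_s^{ij})^2-(f_s^{ij})^2
\end{equation}
does not depend on $s$. By hypothesis it is nonnegative at $s=0$, and hence for all $s$.

\textbf{Step 2.} \textit{(A differential inequality.)}\\
We claim that
\begin{equation}\label{eq:boost}
W(x_s)\le W(x)\big(\cosh s+\langle b,e\rangle\sinh s\big)\qquad\text{for all }s\in\R .
\end{equation}
Write $g=g'+\tau e$, where $g'$ is standard Gaussian in $e^\perp$ and $\tau$ is an independent standard normal variable. For $\kappa>0$ let
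\[
G^i:=\langle g',y^i\rangle+\tau p^i_s,\qquad F:=\frac1\kappa\log\sum_i\exp(\kappa G^i),\qquad u(s):=\E F .
\]
The weights $\pi_i:=\exp(\kappa(G^i-F))$ sum to one. For a family $z=(z^i)$ of numbers or vectors, put
\[
\overline z:=\sum_i\pi_iz^i,\qquad \Var(z):=\frac12\sum_{i,j}\pi_i\pi_j\|z^{ij}\|^2 .
\]
Differentiation gives
\begin{gather*}
\partial_sF=\tau\overline{f_s},\qquad \partial_s^2F=\tau\overline{p_s}+\kappa\tau^2\Var(f_s),\\
\partial_\tau F=\overline{p_s},\qquad \partial_\tau\overline{p_s}=\kappa\Var(p_s),\qquad \operatorname{div}_{g'}\overline y=\kappa\Var(y).
\end{gather*}
These functions grow at most polynomially in $g$, locally uniformly in $s$. We may therefore differentiate under the expectation and integrate by parts. Gaussian integration by parts yields
\begin{align*}
\E\big[\kappa\tau^2\Var(y)\big]&=\E\big[\tau^2\langle g',\overline y\rangle\big],\\
\E\big[\kappa\tau^2\Var(p_s)\big]&=\E\big[(\tau^3-2\tau)\overline{p_s}\big],\\
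\E\big[\tau\overline{p_s}\big]&=\E\big[(\tau^2-1)F\big].
\end{align*}
Since $I^{ij}\ge0$, we have $\Var(f_s)\le\Var(y)+\Var(p_s)$. Also $\overline G\le\max_iG^i\le F$. Therefore
\begin{align*}
u''(s)&\le\E\big[\tau\overline{p_s}+\tau^2\langle g',\overline y\rangle+(\tau^3-2\tau)\overline{p_s}\big]
=\E\big[\tau^2\overline G-\tau\overline{p_s}\big]\\
&\le\E\big[\tau^2F-(\tau^2-1)F\big]=u(s).
\end{align*}
For either sign of $s$, it follows that
\[
u(s)-u(0)\cosh s-u'(0)\sinh s=\int_0^s\sinh(s-r)\,\big(u''(r)-u(r)\big)\,dr\le0 .
\]
Now let $\kappa\to\infty$. Since $0\le F-\max_iG^i\le\kappa^{-1}\log N$, we have $\sqrt{2\pi}\,u(s)\to W(x_s)$. At $s=0$ we have $\overline f\to f^*(g)$ almost surely, so $\sqrt{2\pi}\,u'(0)\to W(x)\langle b,e\rangle$ by dominated convergence. This proves \eqref{eq:boost}.

The left side of \eqref{eq:boost} is nonnegative. Letting $s\to\pm\infty$ gives $|\langle b,e\rangle|\le1$. As $e$ was arbitrary, $\|b\|\le1$.

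\textbf{Step 3.} \textit{(Comparison with a rotated configuration.)}\\
By homogeneity, and by continuity at $a=0$, it suffices to prove \eqref{eq:step} for $a=1$ and $\xi=te$ with $t>0$. Let $k>0$. Because
\[
\Big(\frac{k^2+1+t^2}{2k}\Big)^2-\Big(\frac tk\Big)^2=1+\Big(\frac{k^2+t^2-1}{2k}\Big)^2,
\]
there are $\mu\ge1$ and $s\in\R$ with
\[
\mu\cosh s=\frac{k^2+1+t^2}{2k},\qquad \mu\sinh s=\frac tk .
\]
We use the inequality $vw\le\frac14(kv+w/k)^2$, valid for all real $v,w$, and then $I^{ij}\ge0$. This gives
\begin{align*}
\|x^{ij}+tf^{ij}e\|^2&=I^{ij}+f^{ij}\big((1+t^2)f^{ij}+2tp^{ij}\big)\\
&\le I^{ij}+\Big(\frac{k^2+1+t^2}{2k}\,f^{ij}+\frac tk\,p^{ij}\Big)^2\\
&\le\mu^2\big(I^{ij}+(f^{ij}_s)^2\big)=\mu^2\|x_s^{ij}\|^2 .
\end{align*}
By the Sudakov--Fernique inequality (G1) and \eqref{eq:boost},
\[
W(x+f\xi)\le\mu W(x_s)\le W(x)\,\frac{k^2+B}{2k},\qquad B:=1+2\langle b,\xi\rangle+\|\xi\|^2 .
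\]
Here $B\ge(1-t)^2\ge0$. The infimum of the right side over $k>0$ is $W(x)\sqrt B$.
\end{proof}

\begin{theorem}[Contraction, Part I]\label{thm:width}
For every scheme as in Definition \ref{def:scheme} and every $n\ge0$,
\[
\E\big[W(X_{n+1})^2\,\big|\,\mathcal F_n\big]\le\rho\,W(X_n)^2 .
\]
Consequently,
\begin{equation}\label{eq:main}
V_n\le\E D_n^2\le\rho^n\,\E W(X_0)^2,
\end{equation}
and $\Prob\big(\sup_n\rho^{-n}D_n^2\ge t\big)\le\E W(X_0)^2/t$ for all $t>0$.
\end{theorem}

\begin{remark}
The proof of \cite[Theorem 4.3]{HHK} uses \eqref{eq:HHK} only to bound $\sum_nV_n$. In its well-preparedness condition, $N\Dp$ may therefore be replaced by $\E W(X_0)^2$.
\end{remark}

\begin{proof}
The numbers $f^i:=A_n(X^i_n-\m_n)$ satisfy the hypothesis of Lemma \ref{lem:step} with $x=X_n$. By translation invariance, $W(X_{n+1})=W(aX_n+f\xi_n)$. The vector $\xi_n$ is centered and independent of $\mathcal F_n$, and $\E\|\xi_n\|^2=\zeta^2$. Averaging \eqref{eq:step} over $\xi_n$ proves the first claim. Thus $\rho^{-n}W(X_n)^2$ is a nonnegative supermartingale that dominates $\rho^{-n}D_n^2$. This gives \eqref{eq:main}, and the maximal inequality gives the last claim.
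\end{proof}

\begin{corollary}[Variance Decay]\label{cor:variance}
The following bounds hold for every scheme as in Definition \ref{def:scheme} and every $n\ge0$.
\begin{enumerate}
\item If the $X_0^i$ are i.i.d.\ Gaussian, then
\[
V_n\le\E D_n^2\le\pi(1+2\log N)\,\rho^n\Dp .
\]
\item If $p\ge2$, $\bar x\in V$ and $\E\|X^i_0-\bar x\|^p\le R^p$ for all $i$, then
\[
V_n\le\E D_n^2\le2\pi(p-1)\,N^{2/p}\rho^nR^2 .
\]
\item If all $X^i_0$ lie in a fixed ellipsoid with semiaxes $r_1,\dots,r_M$, then
\[
V_n\le\E D_n^2\le2\pi\rho^n\sum_kr_k^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For any $\bar x\in V$, Jensen's inequality gives
\[
\E W(X_0)^2\le2\pi\,\E Z^2,\qquad Z:=\max_i\langle g,X^i_0-\bar x\rangle,
\]
with $g$ independent of $X_0$. By \eqref{eq:main} it remains to bound $\E Z^2$.

In case (1), let $\bar x$ be the mean and $\Sigma$ the covariance of $X_0^1$. Given $g$, the variables $\langle g,X^i_0-\bar x\rangle$ are i.i.d.\ centered normal with variance $\langle\Sigma g,g\rangle$. By (G4), $\E Z^2\le(1+2\log N)\operatorname{Tr}\Sigma$. Moreover $\Dp=2\operatorname{Tr}\Sigma$.

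In case (2), the $L^p$ norm of a standard normal variable is at most $\sqrt{p-1}$. Hence
\[
\E Z^2\le\Big(\sum_i\E|\langle g,X^i_0-\bar x\rangle|^p\Big)^{2/p}\le(p-1)N^{2/p}R^2 .
\]

In case (3), let $\bar x$ be the center of the ellipsoid. Then $Z^2\le\sum_kr_k^2g_k^2$, where the $g_k$ are the coordinates of $g$ along the axes.
\end{proof}

The width of a bounded swarm can be as large as $\sqrt{\log N}$ in order. The next result shows that, for a fixed time step, only part of it matters. For a finite set $K\subset V$ put
\[
L:=\lfloor\rho/\zeta^2\rfloor\ge1,\qquad W_L(K):=\max\big\{W(S):\ \emptyset\ne S\subset K,\ |S|\le2^L\big\}.
\]
As $h\to0$ with the other parameters fixed, $L\sim(\sigma^2C_{Q,M}\,h)^{-1}$.

\begin{theorem}[Contraction, Part II]\label{thm:saturation}
For every scheme as in Definition \ref{def:scheme} and every $n\ge0$,
\begin{equation}\label{eq:free}
\E D_n^2\le\frac{4\rho}{\zeta^2}\,\rho^n\,\E D_0^2 .
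\end{equation}
If the initial positions are deterministic and form the set $K$, then
\begin{equation}\label{eq:truncated}
\E D_n^2\le C\rho^n\,W_L(K)^2 .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \textit{(Splitting off a bounded part.)}\\
Let $X_0^i=Y_0^i+E^i$ be an $\mathcal F_0$-measurable, square integrable decomposition, and let $\delta:=\diam(E)$. Set $Y^i_n:=X^i_n-a^nE^i$ and $A^i:=A_n(X^i_n-\m_n)$. Then
\[
Y^i_{n+1}=aY^i_n+\gamma\m_n+A^i\xi_n,\qquad |A^i-A^j|\le\|Y^i_n-Y^j_n\|+|a|^n\delta .
\]
The numbers $f^i:=\min_j\big(A^j+\|Y^i_n-Y^j_n\|\big)$ satisfy
\[
|f^i-f^j|\le\|Y^i_n-Y^j_n\|,\qquad 0\le A^i-f^i\le|a|^n\delta .
\]
The points $(A^i-f^i)\xi_n$ are collinear, so Remark \ref{rmk:width} gives
\[
W(Y_{n+1})\le W(aY_n+f\xi_n)+|a|^n\delta\,\|\xi_n\| .
\]
Let $\|\cdot\|_2$ denote the norm of $L^2(\Prob)$. By Lemma \ref{lem:step},
\[
\|W(Y_{n+1})\|_2\le\sqrt\rho\,\|W(Y_n)\|_2+\zeta|a|^n\|\delta\|_2 .
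\]
Put $\omega:=|a|/\sqrt\rho<1$ and
\[
\Lambda:=\frac{\zeta}{\sqrt\rho-|a|}=\frac{\sqrt\rho+|a|}{\zeta}\in\Big[1,\frac{2\sqrt\rho}\zeta\Big].
\]
Summing the geometric series, we get $\rho^{-n/2}\|W(Y_n)\|_2\le\|W(Y_0)\|_2+\Lambda(1-\omega^n)\|\delta\|_2$. Since $D_n\le W(Y_n)+|a|^n\delta$ and $\Lambda\ge1$, it follows that
\begin{equation}\label{eq:split}
\rho^{-n/2}\|D_n\|_2\le\|W(Y_0)\|_2+\Lambda\|\delta\|_2 .
\end{equation}
The choice $Y_0=0$ proves \eqref{eq:free}.

\textbf{Step 2.} \textit{(Choice of a net.)}\\
If $|K|\le2^L$, then \eqref{eq:truncated} is \eqref{eq:main}. Otherwise, select $2^L$ points of $K$ one at a time, each as far as possible from those already selected. Let $S$ be the resulting set, and let $r$ be the largest distance from a point of $K$ to $S$. The points of $S$ are at mutual distance at least $r$, so $r\sqrt L\le CW(S)$ by (G2). Let $Y_0^i$ be a point of $S$ nearest to $X^i_0$. Then $W(Y_0)\le W(S)\le W_L(K)$, $\delta\le2r$ and $\Lambda\le2\sqrt{2L}$. Now \eqref{eq:split} gives \eqref{eq:truncated}.
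\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first reverse \eqref{eq:truncated}. The idea is to choose the amplitudes so that the noise converts the width of the swarm into diameter along one additional mode.

\begin{theorem}[Lower Bound for a Given Swarm]\label{thm:lower}
Fix $\lambda,\sigma,h$ and the value of $C_{Q,M}$. Let the initial positions $x^1,\dots,x^N\in V$ be deterministic and orthogonal to $\phi_1$. Let $K$ be the set they form, and let $\En(x)=\|x-x^1\|^2$. Then there are amplitudes $A_0,A_1,\dots$ with the following property. For every $n\ge64L$, there are $\alpha<\infty$ and positive $\beta_1,\dots,\beta_M$ with sum $C_{Q,M}$ such that
\[
\E D_n^2\ge c\,\rho^n\,W_L(K)^2 .
\]
\end{theorem}

\begin{proof}
We may assume that $x^1=0$ and $|K|\ge2$. By Lemma \ref{lem:limit}, it suffices to treat $\alpha=\infty$ and $\xi_n=\zeta g_n\phi_1$, with i.i.d.\ standard normal $g_n$. In this case the first particle stays at the unique minimizer, and $\m_n=0$ for all $n$.

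\textbf{Step 1.} \textit{(Reduction to a finite horizon.)}\\
Suppose that $A_n=\|\cdot\|$ for $n\ge n_0$. Then $\E[\|X^i_{n+1}\|^2\mid\mathcal F_n]=\rho\|X^i_n\|^2$ for these $n$. Following the particle that is farthest from the origin at step $n_0$, we obtain
\begin{equation}\label{eq:horizon}
\E D_n^2\ge\rho^{n-n_0}\,\E\max_i\|X^i_{n_0}\|^2,\qquad n\ge n_0 .
\end{equation}
If $L=1$, then $W_L(K)=\diam K\le2\max_i\|x^i\|$, and $n_0=0$ proves the theorem. Assume now that $L\ge2$, and set $n_0:=64L$. Then $a\ne0$. With $\theta:=\zeta^2/a^2$ we have $L=1+\lfloor1/\theta\rfloor$, and therefore
\begin{equation}\label{eq:theta}
1\le\theta L\le2 .
\end{equation}

\textbf{Step 2.} \textit{(A random amplitude.)}\\
Choose $S\subset K$ with $|S|\le2^L$ and $W(S)=W_L(K)$. Talagrand's theorem (G3) provides $U\subset S$ and an ultrametric $d$ on $U$ such that
\[
\|x-y\|\le d(x,y)\le\Delta\|x-y\|,\qquad W(U)\ge W_L(K)/\Delta,
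\]
where $\Delta$ is an absolute constant. For each $k\in\mathbb Z$, the closed $d$-balls of radius $2^k$ partition $U$. Let $B_k(x)$ be the ball that contains $x$. Take independent fair bits $\varepsilon_{k,B}\in\{0,1\}$, one for each level $k$ and each ball $B$ of that level. Choose $k_1$ with $2^{k_1}\ge\max d$, and put
\[
\psi(x):=\sum_{k\le k_1}2^k\,\varepsilon_{k,B_k(x)},\qquad x\in U .
\]
Let $x\ne y$ be points of $U$, and define $k$ by $2^k<d(x,y)\le2^{k+1}$. The levels above $k$ cancel in $\psi(x)-\psi(y)$. Hence
\[
|\psi(x)-\psi(y)|\le2^{k+1}\le2\Delta\|x-y\| .
\]
Extend $\psi$ to a $2\Delta$-Lipschitz function on $V$. Then
\[
\chi(x):=\frac{\|x\|}2+\frac{\psi(x)-\psi(0)}{4\Delta}
\]
is an amplitude.

For $x,y,k$ as above, the balls $B_k(x)$ and $B_k(y)$ differ. The contribution of level $k$ to $\chi(x)-\chi(y)$ therefore takes each of the values $\pm2^k/(4\Delta)$ with probability $1/4$, independently of the remaining terms. Since $2^k\ge\|x-y\|/2$, we get
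\begin{equation}\label{eq:event}
\Prob\Big(|\chi(x)-\chi(y)|\ge\frac{\|x-y\|}{8\Delta}\Big)\ge\frac14 .
\end{equation}

Take $n_0=64L$ independent copies of $\chi$. For a given pair $x,y$, Hoeffding's inequality shows that the event in \eqref{eq:event} occurs fewer than $8L$ times with probability at most $e^{-2L}$. There are at most $4^L<e^{2L}$ pairs. Hence there exist deterministic amplitudes $\chi_0,\dots,\chi_{n_0-1}$ such that
\begin{equation}\label{eq:embedding}
\sum_{j<n_0}\big(\chi_j(x)-\chi_j(y)\big)^2\ge\frac{L}{8\Delta^2}\,\|x-y\|^2\qquad\text{for all }x,y\in U .
\end{equation}

\textbf{Step 3.} \textit{(From width to diameter.)}\\
Let $P$ be the orthogonal projection onto $\phi_1^\perp$. For $j<n_0$ define the amplitude
\[
A_j(x):=|a|^j\chi_j(a^{-j}Px).
\]
The noise acts along $\phi_1$ only, so $PX^i_j=a^jx^i$. Consequently,
\[
\langle X^i_{n_0},\phi_1\rangle=|a|^{n_0}\sqrt\theta\sum_{j<n_0}\pm\chi_j(x^i)\,g_j,
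\]
with deterministic signs that do not depend on $i$. This is a centered Gaussian process in $i$. By \eqref{eq:theta} and \eqref{eq:embedding}, its increment between points $x,y\in U$ has variance at least $a^{2n_0}\|x-y\|^2/(8\Delta^2)$. Hence (G1) gives
\[
\E\max_i\|X^i_{n_0}\|\ge\frac{|a|^{n_0}\,W(U)}{4\sqrt\pi\,\Delta}\ge\frac{|a|^{n_0}\,W_L(K)}{4\sqrt\pi\,\Delta^2}.
\]
Finally, $\rho^{n_0}=a^{2n_0}(1+\theta)^{64L}\le Ca^{2n_0}$ by \eqref{eq:theta}. Jensen's inequality and \eqref{eq:horizon} complete the proof.
\end{proof}

\begin{corollary}[Optimal Prefactor for Lipschitz Amplitudes]\label{cor:minimax}
Fix $N,M\ge2$, the parameters $\lambda,\sigma,h$, and the value of $C_{Q,M}$. Then
\[
c\min\{\log N,M,L\}\le\sup\,\rho^{-n}\,\E D_n^2\le C\min\{\log N,M,L\},
\]
where the supremum is over all $n$, all initial swarms with $D_0\le1$, and all amplitudes, objectives, inverse temperatures and covariance eigenvalues with sum $C_{Q,M}$.
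\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:crude}, \eqref{eq:main} and \eqref{eq:free}. For the lower bound, let $k:=\min\{\lfloor\log_2N\rfloor,M-1,L\}$. By a comparison of volumes, a maximal $\frac14$-separated subset of a ball of radius $\frac12$ in $\phi_1^\perp$ has at least $2^{M-1}$ points. Let $K$ consist of $2^k$ of them, and repeat points to obtain $N$ particles. Then $W_L(K)\ge c\sqrt k$ by (G2), and Theorem \ref{thm:lower} applies.
\end{proof}

A swarm that contracts quickly cannot travel far. Theorem \ref{thm:width} thus also limits what the algorithm can achieve as an optimizer.

\begin{corollary}[Number of Particles Needed]\label{cor:reach}
Assume $\rho<1$, and put $\Gamma:=2\lambda/m+\sigma\sqrt{C_{Q,M}/m}$. Let the $X^i_0$ be i.i.d.\ Gaussian with mean $\bar x$ and $\E\|X^i_0-\bar x\|^2=s^2>0$. For every scheme as in Definition \ref{def:scheme}, the particles converge almost surely to a common limit $X_\infty$. If $x^*\in V$ and $\|x^*-\bar x\|=Rs>0$, then
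\[
\Prob\big(\|X_\infty-x^*\|\le Rs/2\big)\le\frac{52\,\Gamma^2(1+2\log N)}{R^2}.
\]
In particular, this probability can reach $1/2$ only if $N\ge\exp\big(R^2/(208\,\Gamma^2)-1/2\big)$.
\end{corollary}

\begin{proof}
As in \cite[Theorem 3.4]{HHK}, split the displacement into a drift and a martingale:
\[
X^i_n-X^i_0=-\gamma\sum_{j<n}(X^i_j-\m_j)+\sum_{j<n}A_j(X^i_j-\m_j)\,\xi_j .
\]
Both $\|X^i_j-\m_j\|$ and $A_j(X^i_j-\m_j)$ are at most $D_j$. By Corollary \ref{cor:variance}, $\|D_j\|_2\le B\rho^{j/2}$ with $B^2:=2\pi(1+2\log N)s^2$. The first series therefore converges absolutely, and the second is a martingale bounded in $L^2$. Also $\sum_j\E D_j^2<\infty$, so $D_j\to0$ almost surely. Hence the particles have a common limit. Using $1-\rho=hm$, we find
\[
\|X_\infty-\bar x\|_2\le s+B\Big(\frac\gamma{1-\sqrt\rho}+\frac\zeta{\sqrt{1-\rho}}\Big)\le s+\Gamma B .
\]
Since $\Gamma\ge1$ and $(1+\sqrt{2\pi})^2<13$, this gives $\E\|X_\infty-\bar x\|^2\le13\,\Gamma^2(1+2\log N)s^2$. On the event in question, $\|X_\infty-\bar x\|\ge Rs/2$. Markov's inequality finishes the proof.
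\end{proof}

The same argument based on \eqref{eq:HHK} would only give $N\ge cR^2/\Gamma^2$.

\section{Extremal Examples}\label{sec:examples}

\subsection{Example 1: Collinear Swarms in the Standard Scheme}

This example shows that parts (1) and (2) of Corollary \ref{cor:variance} are sharp for the scheme of \cite{HHK} itself, at every step and for every covariance.

\begin{proposition}\label{prop:line}
Consider the standard scheme with any $M$, $\lambda$, $\sigma$, $h$ and $\beta_1,\dots,\beta_M$. Let $X^i_0=T^i\phi_1$, where the $T^i$ are i.i.d., symmetric and square integrable. For every $n\ge0$,
\[
\sup_{\En,\,\alpha}V_n\ge\rho^n\,\E\big(\max_jT^j-T^1\big)^2,
\]
where the supremum is over strongly convex quadratic objectives and finite $\alpha$.
\end{proposition}

\begin{proof}
First take $\En(x)=\langle x,\phi_1\rangle$ and $\alpha=\infty$. Define
\[
v_0:=\phi_1,\qquad v_{n+1}:=av_n+\iota_n\|v_n\|\,\xi_n,\qquad \iota_n:=\operatorname{sign}\langle v_n,\phi_1\rangle .
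\]
Since $\beta_1>0$, induction gives $\langle v_n,\phi_1\rangle\ne0$ almost surely. The $v_n$ depend only on the noise, and $\E\|v_n\|^2=\rho^n$.

We claim that $X^i_n-X^j_n=(T^i-T^j)v_n$ for all $n$. Suppose this holds at step $n$. Then the best position is unique. It belongs to $T_*:=\min_jT^j$ if $\iota_n=1$, and to $T_*:=\max_jT^j$ otherwise. In both cases
\[
X^i_n-\m_n=(T^i-T_*)v_n,\qquad \|X^i_n-\m_n\|=\iota_n(T^i-T_*)\|v_n\| .
\]
Hence $X^i_{n+1}=\m_n+(T^i-T_*)v_{n+1}$, which proves the claim. By independence and symmetry, $V_n=\rho^n\,\E(\max_jT^j-T^1)^2$. Now apply Lemma \ref{lem:limit} to the objectives $\langle x,\phi_1\rangle+\eta\|x\|^2$ with $\eta\downarrow0$.
\end{proof}

If the $T^i$ are standard normal, then $\Dp=2$. Jensen's inequality and (G4) give
\[
\sup_{\En,\,\alpha}V_n\ge(1-o(1))\,(\log N)\,\rho^n\Dp\qquad\text{as }N\to\infty,
\]
where the $o(1)$ term depends only on $N$. Corollary \ref{cor:variance}(1) is thus asymptotically optimal up to a factor $2\pi$.

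Next, let $T^i$ take each of the values $\pm N^{1/p}$ with probability $1/(2N)$, and the value $0$ otherwise. Then $\E|T^i|^p=1$. With probability at least $\frac34(1-e^{-1/4})>\frac17$, we have $T^1\le0$ and $\max_jT^j=N^{1/p}$. Therefore
\[
\sup_{\En,\,\alpha}V_n\ge\tfrac17N^{2/p}\rho^n,
\]
which matches Corollary \ref{cor:variance}(2). For $p=2$ we have $\Dp=2$. Without further assumptions on the initial law, the prefactor in \eqref{eq:HHK} therefore cannot be lowered below $N/14$.

\subsection{Example 2: A Small Perturbation of the Hilbert Norm}

In Example 1 the large prefactor is already present in the initial data. We now construct a bounded swarm for which the dynamics create it. Unlike in Theorem \ref{thm:lower}, the amplitude is a single norm, and the lower bound holds for the variance $V_n$.

\begin{proposition}\label{prop:norm}
Let $0<\varepsilon<1$, and let $\ell\ge2$ be an integer. Set
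\[
N=2^\ell+\ell,\qquad M=13\ell+1,\qquad \gamma=1/\ell,\qquad \zeta^2=a^2/\ell,
\]
so that $\rho<1$. There are a norm $A$ on $V$ with $(1-\varepsilon)\|x\|\le A(x)\le\|x\|$, a deterministic swarm with $D_0^2\le3$, a strongly convex quadratic objective, a finite $\alpha$ and positive covariance eigenvalues such that the scheme with $A_n=A$ satisfies
\[
V_\ell\ge\frac{\varepsilon^2\,\ell}{140}\,\rho^\ell .
\]
\end{proposition}

\begin{remark}
Here $\rho^\ell\to e^{-1}$ as $\ell\to\infty$. For fixed $\varepsilon$, the variance therefore grows from order one to order $\log N$ before it decays, while the mean-square distance of each pair decreases at every step.
\end{remark}

\begin{proof}
\textbf{Step 1.} \textit{(The swarm and the norm.)}\\
Decompose $V=\R\phi_1\oplus\R^\ell\oplus\R^{12\ell}$ orthogonally. Let $e_0,\dots,e_{\ell-1}$ be an orthonormal basis of the second summand. In the third, choose unit vectors $z_w$, indexed by the words $w=(w_0,\dots,w_{\ell-1})\in\{0,1\}^\ell$, such that $|\langle z_w,z_{w'}\rangle|\le\frac12$ for $w\ne w'$. Normalized random sign vectors have this property with positive probability. Indeed, each of the fewer than $4^\ell/2$ pairs fails with probability at most $2e^{-3\ell/2}$.

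The initial swarm consists of the $e_j$ and the $z_w$, so $D_0^2\le3$. Let $P$ be the orthogonal projection onto $\phi_1^\perp$, and define
\[
q(x):=\max\Big\{\tfrac34\|Px\|,\ \max_{(w,j):\,w_j=1}\tfrac1{\sqrt2}\big|\langle x,z_w-e_j\rangle\big|\Big\},\qquad A(x):=(1-\varepsilon)\|x\|+\varepsilon q(x).
\]
Then $q$ is a seminorm with $q(x)=q(Px)\le\|x\|$, so $A$ is a norm with the stated bounds. The product $\langle z_w-e_j,z_{w'}-e_{j'}\rangle$ equals $2$ if $(w,j)=(w',j')$. Otherwise its modulus is at most $\frac32$. Hence
\begin{equation}\label{eq:q}
q(z_w-e_j)=\frac{\sqrt2}4\,(3+w_j).
\end{equation}

\textbf{Step 2.} \textit{(The consensus point visits the particles $e_j$ in order.)}\\
Choose $\gamma a^\ell>c_0>c_1>\dots>c_{\ell-1}>0$. Put $z^*:=\sum_jc_je_j$ and
\[
\En_\eta(x):=\|Px-z^*\|^2+\big(1-\eta\langle x,\phi_1\rangle\big)^2 .
\]
This is a strongly convex quadratic for $\eta>0$. For now take $\eta=0$, $\alpha=\infty$ and $\xi_n=\zeta g_n\phi_1$.

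We claim that, at each step $n<\ell$, the unique best particle is the one that started at $e_n$. If this holds at all steps before $n$, then
\[
PX^i_n=a^nX^i_0+s_n,\qquad s_n:=\gamma\sum_{j<n}a^je_j .
\]
All $X_0^i$ are unit vectors, so the energies are ordered as the numbers $\langle X^i_0,s_n-z^*\rangle$. This number is $\gamma a^j-c_j>0$ for $e_j$ with $j<n$, it is $-c_j$ for $e_j$ with $j\ge n$, and it is $0$ for every $z_w$. The claim follows. At step $\ell$, the best particles are exactly those that started at the points $z_w$.

\textbf{Step 3.} \textit{(One particle is correlated with the noise.)}\\
Let $y^i_n:=\langle X^i_n,\phi_1\rangle$ and $\bar y_n:=\langle\m_n,\phi_1\rangle$. Label the particle that starts at $z_w$ by $w$. By \eqref{eq:q} and Step 2, its amplitude at step $n<\ell$ is
\[
(1-\varepsilon)\sqrt{(y^w_n-\bar y_n)^2+2a^{2n}}+\varepsilon a^n\frac{\sqrt2}4\,(3+w_n).
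\]
Thus $y^w_n$ depends on $w$ only through $w_0,\dots,w_{n-1}$. Define a random word by $w^*_n:=\mathbf 1_{\{g_n>0\}}$. Then $y^*_n:=y^{w^*}_n$ is $\mathcal F_n$-measurable. For each fixed particle $i$,
\[
y^*_{n+1}-y^i_{n+1}=a(y^*_n-y^i_n)+\zeta g_n\Big(R_n+\varepsilon a^n\frac{\sqrt2}4\,\mathbf 1_{\{g_n>0\}}\Big),
\]
where $R_n$ is integrable and $\mathcal F_n$-measurable. Taking expectations and summing, we get
\begin{equation}\label{eq:drift}
\E\big[\max_wy^w_\ell-y^i_\ell\big]\ge\E\big[y^*_\ell-y^i_\ell\big]=\frac{\varepsilon\zeta\ell a^{\ell-1}}{4\sqrt\pi}=\frac{\varepsilon\sqrt\ell\,a^\ell}{4\sqrt\pi}.
\end{equation}

\textbf{Step 4.} \textit{(Breaking the tie.)}\\
The numbers $y^w_\ell$ are almost surely distinct. Indeed, if $w$ and $w'$ first differ at index $j$, then $y^w_{j+1}\ne y^{w'}_{j+1}$ almost surely. At each later step the difference is multiplied by $a\ne0$, and an $\mathcal F_n$-measurable multiple of $g_n$ is added. It therefore stays nonzero almost surely.

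Consequently, for almost every outcome and all sufficiently small $\eta>0$, the objective $\En_\eta$ produces the same positions up to step $\ell$. The best position is then unique at each step, and $\bar y_\ell=\max_wy^w_\ell$. By Fatou's lemma, Jensen's inequality and \eqref{eq:drift},
\[
\liminf_{\eta\downarrow0}\,\E\Big[\mathbf 1_{\Omega_\ell}\,\frac1N\sum_i\|X^i_\ell-\m_\ell\|^2\Big]\ge\frac{\varepsilon^2\ell\,a^{2\ell}}{16\pi},
\]
where $\Omega_\ell$ is the event of Lemma \ref{lem:limit}. We have $\rho^\ell=a^{2\ell}(1+1/\ell)^\ell\le e\,a^{2\ell}$ and $16\pi e<140$. It remains to fix a small $\eta>0$ and apply that lemma.
\end{proof}

\subsection{Example 3: Independent Noise}

The results of Section \ref{sec:upper} depend on the noise being common. Consider the standard scheme with $\xi_n$ replaced by independent copies $\xi_n^i$. Take $\En(x)=\|x\|^2$ and $\alpha=\infty$. Start one particle at $0$ and the other $N-1$ at $\phi_1$. Then $W(X_0)=1$, so common noise would give $\E D_n^2\le\rho^n$.

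Here $\m_n=0$ for all $n$. For the $N-1$ moving particles, the processes $R^i_n:=\rho^{-n}\|X^i_n\|^2$ are independent nonnegative martingales with mean one. Whenever $\|\xi^i_n\|\ge|a|+2\sqrt\rho$, we have $R^i_{n+1}\ge4R^i_n$. Almost surely this happens infinitely often, so the finite limit of $R^i_n$ must be zero. Since $\sqrt{R^i_n}$ is bounded in $L^2$, it follows that $\E\sqrt{R^i_n}\to0$. Moreover,
\[
\rho^{-n}D_n^2\ge\max_iR^i_n\ge\sum_iR^i_n-\sum_{i<j}\sqrt{R^i_nR^j_n}.
\]
By independence,
\[
\liminf_{n\to\infty}\rho^{-n}\,\E D_n^2\ge N-1 .
\]
The proof of Lemma \ref{lem:limit} applies unchanged to independent noises. Any bound for the diameter at rate $\rho$ that is uniform in finite $\alpha$ therefore needs a prefactor of at least $N-1$.

\section{Conclusion}

Under common noise, the squared Gaussian width of a CBO swarm satisfies the same mean-square estimate as the squared distance between two particles. For the scheme of \cite{HHK}, this determines the optimal order of the prefactor in the variance decay, uniformly in the objective and the inverse temperature. It is $\log N$ for Gaussian initial data and $N^{2/p}$ under a $p$-th moment bound. For bounded data and general Lipschitz amplitudes, the optimal order for the diameter is $\min\{\log N,M,L\}$. The same contraction shows that, in the stable regime, the distance a Gaussian swarm can travel grows at most like $\sqrt{\log N}$.

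The remaining question is whether the standard scheme satisfies $\E D_n^2\le C\rho^n\,\E D_0^2$ with an absolute constant $C$. By \eqref{eq:free}, only the limit $\zeta^2/\rho\to0$ is at issue. By Proposition \ref{prop:norm}, a proof would have to use a property of the Hilbert norm that fails for some norms arbitrarily close to it.

\appendix

\section{Gaussian results used in the proofs}\label{app:gauss}

\begin{itemize}
\item[(G1)] \textit{Sudakov--Fernique inequality} \cite[Chapter 7]{Ver}. Let $(Y_i)$ and $(Z_i)$ be finite centered Gaussian families with $\E(Y_i-Y_j)^2\le\E(Z_i-Z_j)^2$ for all $i,j$. Then $\E\max_iY_i\le\E\max_iZ_i$.

\item[(G2)] \textit{Sudakov minoration} \cite[Chapter 7]{Ver}. If $S\subset V$ consists of $2^k$ points at mutual distance at least $r$, then $W(S)\ge cr\sqrt k$.

\item[(G3)] \textit{Ultrametric subsets} \cite{Tal}. There is an absolute constant $\Delta$ such that every finite nonempty $S\subset V$ has a subset $U$, with an ultrametric $d$, for which $\|x-y\|\le d(x,y)\le\Delta\|x-y\|$ on $U$ and $W(U)\ge W(S)/\Delta$. This combines Talagrand's ultrametric subset theorem for the functional $\gamma_2$ with the majorizing measure theorem $W\asymp\gamma_2$. Both are stated in \cite[Section 1.1.1]{MN}.

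\item[(G4)] \textit{Gaussian maxima} \cite{BLM}. The maximum of $N$ centered normal variables with variances at most one has mean between $0$ and $\sqrt{2\log N}$. If the variables are independent and standard, the maximum has variance at most one, and its mean is $(1-o(1))\sqrt{2\log N}$.
\end{itemize}

\section{Degenerate parameters}\label{app:limit}

In the constructions we allow $\beta_k\ge0$ and $\alpha=\infty$. The latter means that $\m_n$ is the position of a particle of lowest energy, say the one with the smallest index.

\begin{lemma}\label{lem:limit}
Consider a scheme with a continuous objective $\En$, with $\alpha=\infty$, and with $\beta_k\ge0$. Let $\Omega_n$ be the event that, at each of the steps $0,\dots,n$, the lowest energy in the swarm is attained at a single position. Take a sequence of schemes, marked by primes, with the same amplitudes, initial data and $\lambda,\sigma,h$. Assume that $\alpha'\to\infty$, that $\beta_k'\to\beta_k$, and that $\En'\to\En$ locally uniformly. Then
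\[
\liminf V_n'\ge\E\Big[\mathbf 1_{\Omega_n}\frac1N\sum_i\|X^i_n-\m_n\|^2\Big],\qquad
\liminf\E(D_n')^2\ge\E\big[\mathbf 1_{\Omega_n}D_n^2\big].
\]
In particular, one may take each $\alpha'$ finite and the $\beta_k'$ positive with the same sum as the $\beta_k$.
\end{lemma}

\begin{proof}
Drive all schemes by the same variables $g_{j,k}$, and fix an outcome in $\Omega_n$. Suppose that the positions at a step $j\le n$ converge. Then so do their energies. A particle whose limit is not the best position has a positive limiting energy gap, so its Gibbs weight tends to zero. Hence $\m_j'\to\m_j$. The amplitudes are continuous, so the positions at step $j+1$ converge as well. By induction, all positions and consensus points up to step $n$ converge on $\Omega_n$. Fatou's lemma gives both inequalities.
\end{proof}

\end{document}
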